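# Bethe Approximations and Variational Chernoff Bounds on All Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe approximation is exact on trees and is expected to be accurate on graphs with few short cycles. For general interactions on an arbitrary such graph of degree $d$, the known justification is decay of correlations, which requires couplings of order $1/d$. In this paper we prove that the approximation is asymptotically exact for couplings up to a constant times $1/\sqrt d$, the largest possible order. The result holds for every finite alphabet, every pattern of signs and all node potentials. It assumes neither randomness nor expansion, and the variational problem may have many local maxima. As a consequence, variational Chernoff bounds built on the Bethe approximation give the exact exponential rates of events defined by additive statistics. For Ising models of large degree the result reaches a fraction $\beta_*\approx0.7646$ of the Kesten–Stigum threshold. We show that $\beta_*$ is the sharp threshold for the Bethe prediction of tail probabilities to hold on all locally tree-like, nearly Ramanujan graphs.

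## 1 Introduction

Inference in an undirected graphical model largely reduces to evaluating log partition functions. Ravikumar and Lafferty (2004) showed that upper and lower bounds on these functions, combined with generalized Chernoff bounds, give rigorous bounds on the probabilities of events. They also pointed out that the dual parameters of variational methods had no established relation to the true marginals. Both issues call for an approximation that is provably accurate for *all* node potentials, since a Chernoff bound changes these potentials freely.

On sparse graphs the natural candidate is the Bethe approximation (Yedidia et al., 2005). It is known to be asymptotically exact on locally tree-like graphs when correlations decay, and for ferromagnets and closely related models (Dembo & Montanari, 2010; Dembo et al., 2013). It is a lower bound for attractive binary models (Ruozzi, 2012). For interactions of arbitrary sign on a graph of degree $d$, decay of correlations needs couplings of order $1/d$. Yet on *random* regular graphs, Bethe predictions for the Ising model remain correct for couplings $\pm\beta/\sqrt d$ up to the Kesten–Stigum threshold, which is $\beta\approx1$ for large $d$. Beyond it they fail for the antiferromagnet (Coja-Oghlan et al., 2022; Gheissari et al., 2025).

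Results about random graphs do not give rigorous bounds for a particular graph. Bencs et al. (2026) approximate the antiferromagnetic partition function up to the Kesten–Stigum threshold, and leave open whether the answer can be certified. The closest deterministic result is due to Montanari and Ren (2026). They prove that the free energy is determined by the local structure of the graph when the coupling matrix has spectral width less than one. On nearly Ramanujan graphs this yields the Bethe value for $\beta<1/4$. Their theorem allows short cycles, but it depends on the spectral assumption.

In this paper we show that on locally tree-like graphs no global assumption is needed. Our main result, Proposition 1, says that the Bethe approximation has error $o(n)$ whenever the sum of the *squares* of the couplings at each node is below a constant. The model may have many phases, and its coupling matrix may have eigenvalues of order $\sqrt d$. For Ising models with small couplings we may take any $\beta<\beta_*\approx0.7646$. Proposition 4 shows that this constant is sharp for the resulting tail estimates on expanders.

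The proof adds a Gaussian field in small steps, as in stochastic localization (Eldan, 2013). El Alaoui et al. (2022) and Davies et al. (2026) follow the TAP approximation along this process to sample from random dense models, in a range where that approximation is concave. Our variational problem is not concave. We show instead that it satisfies Jensen's inequality for random points whose variance is spread over many directions. We arrange this spreading with the conditioning lemma of Montanari (2008) and Raghavendra and Tan (2012), which Jain et al. (2019) applied to mean field approximations. The requirement that linear response agree with the marginal variances, on which both of our bounds rest, is familiar from Opper and Winther (2001).

Section 2 fixes notation and collects facts about the Bethe approximation on trees. Section 3 proves the bounds on the log partition function, and Section 4 turns them into bounds on event probabilities and marginals. Section 5 establishes the sharp threshold on regular graphs.

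## 2 Background and Basic Definitions

We first define the models and their Bethe approximation. We then describe the two local ingredients of the proofs, the contribution of one edge and the Hessian on a tree.

### 2.1 Pairwise models and the Bethe approximation

Identify an alphabet $\mathcal X$ of size $q$ with the vertices of a regular simplex $\Delta\subset\mathbb R^{q-1}$, centered at the origin, with vertices of norm one. A point $a\in\Delta$ is identified with the unique distribution on $\mathcal X$ having mean $a$, and $H(a)$ is its entropy. For a graph $G=(V,E)$ with $n$ nodes, consider

$$p_h(x)=\exp\Big(\langle h,x\rangle+\sum_{ij\in E}\theta_{ij}(x_i,x_j)+\tfrac12\langle x,Qx\rangle-\Phi(h)\Big),\qquad x\in\mathcal X^n. \tag{1}$$

Every function on $\mathcal X$ is affine, so $h$ represents arbitrary node potentials. The symmetric matrix $Q$ need not respect the graph. It will carry the quadratic functions used in Chernoff bounds. The *Ising model* is the case $q=2$, $\theta_{ij}(x,y)=J_{ij}xy$.

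The model has *strength* at most $\beta>0$ if
$$\sum_{j\sim i}\|\theta_{ij}\|_\infty^2\le\beta^2\quad\text{for every } i.$$
A sequence of models is *locally tree-like* if the degrees are bounded, there are $o(n)$ cycles of each fixed length, and
$$\|Q\|=O(1),\qquad \|Q\|_F^2=o(n).$$
Parallel edges count as cycles of length two.

Write $D$ for relative entropy, and define

$$\psi_\theta(a,b)=\max_\pi\big\{E_\pi\theta-D(\pi\,\|\,a\otimes b)\big\},$$

where $\pi$ ranges over couplings of $a$ and $b$. The Bethe function and the Bethe approximation are

$$F(m)=\sum_iH(m_i)+\sum_{ij\in E}\psi_{\theta_{ij}}(m_i,m_j)+\tfrac12\langle m,Qm\rangle,\qquad \Psi(h)=\max_{m\in\Delta^n}\ F(m)+\langle h,m\rangle. \tag{2}$$

For $Q=0$ this is the usual maximum over locally consistent pseudomarginals. Note that $\log p_h(x)=F(x)+\langle h,x\rangle-\Phi(h)$ for $x\in\mathcal X^n$.

Below, $C$ denotes constants that may depend on $q$, $\beta$, and the bounds on the degrees and on $\|Q\|$. Constants $C_q$ depend only on $q$. All $o(n)$ terms are uniform in the potentials $h$, the points $m$ and the distributions under consideration.

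### 2.2 Edge functions

**Lemma 1.** *For $\theta$ near zero, $\psi_\theta(a,b)$ is a smooth function of $(\theta,a,b)$, up to the boundary of $\Delta^2$. The difference $\psi_\theta(a,b)-E_{a\otimes b}\theta$ and its first three derivatives in $(a,b)$ are at most $C_q\|\theta\|_\infty^2$ in size. In the Ising case,*

$$\psi_J(a,b)=Jab+\tfrac12J^2(1-a^2)(1-b^2)+J^3r(J,a,b), \tag{3}$$

*where $r$ is smooth and symmetric in $(a,b)$.*

*Proof.* Given $g\in\mathbb R^{\mathcal X}$, set
$$f(x)=\log E_{y\sim b}\,e^{\theta(x,y)-g(y)},\qquad g'(y)=\log E_{x\sim a}\,e^{\theta(x,y)-f(x)}.$$
The map $g\mapsto g'$ acts on functions modulo constants, and on this quotient it is identically zero when $\theta=0$. The implicit function theorem and compactness give a smooth fixed point for small $\theta$ and all $(a,b)$ in a neighborhood of $\Delta^2$.

At this point the measure $\pi=e^{\theta-f-g}(a\otimes b)$ has first marginal $a$. Its second marginal is proportional to $b$, hence equal to $b$. A coupling of this form is optimal, so $\psi=E_af+E_bg$ is smooth. Since $\psi_0=0$ and $\partial_\theta\psi=\pi$, Taylor expansion in $\theta$ gives the stated bounds.

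In the Ising case $\partial_J\psi=ab+c$, where $c$ is the covariance under $\pi$. The cross-ratio of $\pi$ is $e^{4J}$, which means that
$$2c=\tanh(2J)\,\big((1-a^2)(1-b^2)+2abc+c^2\big).$$
Thus $c=J(1-a^2)(1-b^2)+O(J^2)$, and (3) follows. □

### 2.3 Matrices on locally tree-like graphs

Deleting $o(n)$ edges changes $\Phi$ and $F$ by $o(n)$. Here and in Section 3 we therefore assume that the girth tends to infinity.

Call a symmetric block matrix $M$ *local* if $M_{ij}=0$ whenever $i\ne j$ are not adjacent. Its lift $\widetilde M$ is the operator on the universal covering forest of $G$ that has the same blocks. A subscript $ii$ on a lifted operator refers to any vertex above $i$.

**Lemma 2.** *Let $\varphi$ be continuous. Uniformly over local matrices $M$ whose blocks obey a fixed bound, and symmetric $Q'$ with $\|Q'\|\le\|Q\|$ and $\|Q'\|_F\le\|Q\|_F$,*
$$\operatorname{tr}\varphi(M+Q')=\sum_i\operatorname{tr}\varphi(\widetilde M)_{ii}+o(n).$$

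*Proof.* All spectra lie in a fixed interval, so it suffices to treat $\varphi(\lambda)=\lambda^k$. Removing $Q'$ changes the trace by $O(\sqrt n\,\|Q'\|_F)$. Once the girth exceeds $k$, closed walks of length $k$ lift to closed walks. □

Let $m$ lie in the relative interior of a face of $\Delta^n$, and work in the tangent space of that face. Let $V_i$ be the covariance matrix of the distribution $m_i$, and $V=\operatorname{diag}(V_i)$. Then $V\preceq I$ and $\operatorname{tr}V_i=1-|m_i|^2$. Write
$$-\nabla^2F(m)=A_0-Q,\qquad W=V^{1/2}A_0V^{1/2}.$$
The structure of this Hessian is well known (Watanabe & Fukumizu, 2009). We need the following consequence.

**Lemma 3.** *If $\beta<1$, then $W$ is local with blocks bounded by $C$, and*
$$\widetilde W\succeq(1-\beta)^2I,\qquad (\widetilde W^{-1})_{ii}=I.$$

*Proof.* The function $H(a)+H(b)+\psi_\theta(a,b)$ is minus the conjugate of a two-node log partition function. Its Hessian is therefore minus the inverse covariance matrix of the optimal coupling $\pi$.

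Let $R_{ij}=V_i^{-1/2}\operatorname{Cov}_\pi(x_i,x_j)V_j^{-1/2}$. The ratio of two conditional distributions $\pi(\cdot\mid x)$ and $\pi(\cdot\mid x')$ varies by a factor of at most $e^{4\|\theta\|_\infty}$, so their total variation distance is at most $\tanh\|\theta\|_\infty$. Both conditional expectation operators thus contract oscillations by this factor. Since $\|R_{ij}\|^2$ is an eigenvalue of their composition on functions of mean zero, we get $\|R_{ij}\|\le\|\theta_{ij}\|_\infty\le\beta$. This bounds the blocks.

Root the covering tree at a vertex $o$, and let $y'$ be the parent of $y$. Inverting the edge covariances by Schur complements gives
$$\langle z,\widetilde Wz\rangle=|z_o|^2+\sum_{y\ne o}\big|(I-R_{yy'}R_{yy'}^{\top})^{-1/2}(z_y-R_{yy'}z_{y'})\big|^2 .$$
Hence $\widetilde W=(I-P)^{\top}B(I-P)$, where $(Pz)_y=R_{yy'}z_{y'}$, $(Pz)_o=0$, and $B\succeq I$ is block diagonal with $B_{oo}=I$. The strength condition gives $\|P\|\le\beta$, which proves the lower bound. Row $o$ of $(I-P)^{-1}$ equals row $o$ of the identity, which proves the formula for the inverse. □

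## 3 Bethe Bounds on the Log Partition Function

For $0\le s<1$ let
$$L(s)=\frac{\operatorname{artanh}\sqrt s}{\sqrt s}=1+\frac s3+\frac{s^2}5+\cdots,$$
so that $\frac{d}{ds}H(\sqrt s)=-\frac12L(s)$ when $q=2$. Define

$$\beta_*=\sup\big\{\beta\in[0,1]:\ L(s)+\beta^2(1-s)>2\beta\ \text{ for all } s\in[0,1)\big\}. \tag{4}$$

Numerically, $\beta_*\approx0.7646$.

**Proposition 1.** *There are constants $\beta_q\in(0,1)$, and $\delta(\beta)>0$ for $\beta<\beta_*$, which do not depend on the degrees and have the following property. Consider any locally tree-like sequence of models of strength at most $\beta$.*

*(a) If $\beta<1$, then $\Phi(h)\ge\Psi(h)-o(n)$.*

*(b) Suppose that either (i) $\beta\le\beta_q$, or (ii) the models are Ising models with $\beta<\beta_*$ and $\max|J_{ij}|\le\delta(\beta)$. Then*
$$\sup_h|\Phi(h)-\Psi(h)|=o(n).$$

Case (ii) covers all couplings with $|J_{ij}|\le\beta/\sqrt d$ on graphs of maximum degree $d$, once $d$ is large. We prove (a) first, and then give four lemmas leading to (b).

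### 3.1 Lower bounds on $\Phi$

*Proof of Proposition 1(a).* Let $\Gamma(m)$ be the maximum of $H(p)+E_pF(X)$ over distributions $p$ on $\mathcal X^n$ with mean $m$. Then $\Phi(h)=\max_m\Gamma(m)+\langle h,m\rangle$. A concave upper semicontinuous function on a polytope is continuous. This applies to $\Gamma$ and to $H(a)+H(b)+\psi_\theta(a,b)$, so $F$ is continuous as well.

Fix $0<\varepsilon\le(1-\beta)^2/2$, and let $m$ maximize $F-\Gamma-\varepsilon\sum_iH(m_i)$. It lies in the relative interior of a face of $\Delta^n$, of dimension $N$ say. On this face $-\nabla^2\Gamma(m)=\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of the optimal $p$. Its diagonal blocks are the $V_i$. With $Q'=V^{1/2}QV^{1/2}$, the second order condition reads
$$0\prec V^{1/2}\Sigma^{-1}V^{1/2}\preceq W-Q'-\varepsilon I.$$
Invert, take traces, and apply Lemma 2 with $\varphi(\lambda)=1/\max(\lambda-\varepsilon,\varepsilon)$. By Lemma 3,
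$$N\ge\sum_i\operatorname{tr}\big((\widetilde W-\varepsilon I)^{-1}\big)_{ii}-o(n)\ge\sum_i\operatorname{tr}\big(\widetilde W^{-1}+\varepsilon\widetilde W^{-2}\big)_{ii}-o(n)\ge(1+\varepsilon)N-o(n).$$

Thus $N=o(n)$, and all but $o(n)$ of the $m_i$ are vertices of $\Delta$. Taking $p$ to be a product distribution shows that $\Gamma(m)\ge F(m)-o(n)$. By the choice of $m$, we have $F\le\Gamma+\varepsilon n\log q+o(n)$ everywhere. Now let $\varepsilon\to0$. □

### 3.2 Concavity on average

The constant $\beta_*$ enters through a scalar inequality.

**Lemma 4.** *There is $\mu\in(0,1)$ such that*
$$\frac1{L(s)-\mu}\le1-s+\frac{\mu}{\beta_*^2}\qquad(0\le s<1).$$

*Proof.* The expression $L(s)+\beta^2(1-s)-2\beta$ decreases in $\beta\in[0,1]$, equals $(1-\beta)^2$ at $s=0$, and tends to infinity as $s\to1$. It is negative at $\beta=0.77$, $s=0.38$, because $L(0.38)<1.17$. Hence $\beta_*<0.77$, and at $\beta=\beta_*$ the expression has minimum zero at some $s_*\in(0,1)$.

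At that point $L'(s_*)=\beta_*^2<0.6$. The first five terms of the series for $L'$ give $L'(0.4)>0.6$, so $s_*<0.4$. Set $\mu=\beta_*-\beta_*^2(1-s_*)$. Then
$$0<\mu\le\beta_*-0.6\beta_*^2\le\tfrac5{12},\qquad L(s_*)-\mu=\beta_*.$$

The coefficients $1-\mu,\frac13,\frac15,\ldots$ of $L-\mu$ are log-convex, since $(1-\mu)/5>1/9$. Kaluza (1928) proved that the reciprocal of a series with positive log-convex coefficients has nonpositive coefficients after the constant term. The reciprocal series converges on $[0,1)$ by Pringsheim's theorem, so $1/(L-\mu)$ is concave there. At $s_*$ it has value $1/\beta_*$ and slope $-1$. The claimed bound is its tangent line. □

For a random point $m\in\Delta^n$, let
$$\operatorname{gap}(m)=F(Em)-EF(m),\qquad m^2=(|m_i|^2)_{i\in V}.$$
Given a sequence $\zeta_n=o(\sqrt n)$, define a seminorm on random vectors by
$$[\xi]^2=\sup\big\{\operatorname{tr}(P\operatorname{Cov}\xi):\ 0\preceq P\preceq I,\ \|P\|_F\le\zeta_n\big\}.$$
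It measures the variance carried by $o(n)$ directions, and it satisfies

$$[\xi]^2\le E|\xi|^2,\qquad[\xi]^2\le\zeta_n\|\operatorname{Cov}\xi\|_F. \tag{5}$$

Write $\mathcal E(m)=[m]^2+[m^2]^2$.

**Lemma 5.** *For suitable $\beta_q$ and $\delta(\beta)$, in cases (i) and (ii) there are $\gamma>0$ and $\zeta_n=o(\sqrt n)$ such that every random $m\in\Delta^n$ satisfies*
$$\operatorname{gap}(m)\ge\gamma E|m-Em|^2-C\mathcal E(m).$$

*Proof.* Let $M$ be local with zero diagonal blocks, and let the numbers $\alpha_i$ lie in a fixed compact subset of $(0,\infty)$. On a rooted covering tree,
$$2\langle z_y,M_{yy'}z_{y'}\rangle\le|z_y|^2/\alpha_y+\|M_{yy'}\|^2\alpha_y|z_{y'}|^2 .$$
Summing over $y$ shows that the lift of
$$M-\operatorname{diag}\Big(1/\alpha_i+\sum_j\|M_{ij}\|^2\alpha_j\Big)$$
is negative semidefinite. By Lemma 2, the positive part of this matrix has Frobenius norm $o(\sqrt n)$. Choose $\zeta_n$ to bound $\|Q\|_F$ and these norms, for all the choices of $M$ and $\alpha$ made below. Then

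$$\operatorname{tr}(M\operatorname{Cov}\xi)\le\sum_i\Big(\frac1{\alpha_i}+\sum_j\|M_{ij}\|^2\alpha_j\Big)E|\xi_i-E\xi_i|^2+C[\xi]^2. \tag{6}$$

Let $\bar m=Em$ and $c_i=E|m_i-\bar m_i|^2$. The term involving $Q$ contributes at least $-C[m]^2$ to the gap.

*Case (i).* By Pinsker's inequality the entropies contribute at least $\frac12\sum c_i$. The function $\sum_{ij}E_{m_i\otimes m_j}\theta_{ij}$ is quadratic, and its Hessian $M$ has zero diagonal blocks and $\|M_{ij}\|\le C_q\|\theta_{ij}\|_\infty$. By (6) with $\alpha_i=1/\beta$, it contributes at least $-C_q\beta\sum c_i-C[m]^2$. The remainders in Lemma 1 contribute at least $-C_q\beta^2\sum c_i$. The claim follows if $\beta_q$ is small.

*Case (ii).* Put $s_i=\bar m_i^2+c_i/2$ and $S_{ij}=J_{ij}^2$. Since $H(\sqrt s)$ is concave in $s$ and $L$ is convex,
$$H(\bar m_i)-EH(m_i)\ge\tfrac12\int_{\bar m_i^2}^{\bar m_i^2+c_i}L(s)\,ds\ge\tfrac12c_iL(s_i).$$
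If $s_i=1$ then $c_i=0$, and we read both $c_iL(s_i)$ and $1/(L(s_i)-\mu)$ as zero. The second terms in (3) sum to $\frac14\langle\mathbf1-m^2,S(\mathbf1-m^2)\rangle$, and $Em^2=\bar m^2+c$. Therefore

$$\operatorname{gap}(m)\ge\frac12\sum_ic_i\Big(L(s_i)+\sum_jS_{ij}(1-s_j)\Big)-\frac12\operatorname{tr}(J\operatorname{Cov}m)-\frac14\operatorname{tr}(S\operatorname{Cov}m^2)-C_2\delta\sum_ic_i-C[m]^2. \tag{7}$$

Let $\gamma_1=\frac\mu2(1-\beta^2/\beta_*^2)>0$, and apply (6) to $J$ with $\alpha_i=1/(L(s_i)-\mu)+\gamma_1$. The rows of $S$ sum to at most $\beta^2$, so Lemma 4 gives
$$\frac1{\alpha_i}+\sum_jS_{ij}\alpha_j\le L(s_i)+\sum_jS_{ij}(1-s_j)-\gamma_1.$$
Next apply (6) to $S$ with $\alpha_i=1/\delta$. Since $\operatorname{Var}(m_i^2)\le4c_i$, this gives $\operatorname{tr}(S\operatorname{Cov}m^2)\le8\delta\sum c_i+C[m^2]^2$. Substituting in (7) proves the claim with $\gamma=\gamma_1/2-(2+C_2)\delta$, which is positive for small $\delta$. □

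### 3.3 Upper bounds on $\Phi$

Assume (i) or (ii). Since $|x|^2=n$ on $\mathcal X^n$, adding a Gaussian field of variance $t$ multiplies the expected partition function by exactly $e^{tn/2}$. We show that $e^\Psi$ grows no faster, to first order in $t$.

**Lemma 6.** *For every $\varepsilon>0$ there is $t\in(0,1)$ with the following property. If $g$ is a standard Gaussian vector and $m\in\Delta^n$ has any joint distribution with $g$, then*

$$\sqrt t\,E\langle g,m\rangle+\tfrac t2E|m|^2-\operatorname{gap}(m)\le(\tfrac12+\varepsilon)tn+C\mathcal E(m)+o(n). \tag{8}$$

*Proof.* We subtract from $m$ the linear response to the field $\sqrt t\,g$, and apply Lemma 5 to what remains. We will choose $\rho\le1/2$ small, and then $t$. Only constants written $C_\rho$ depend on $\rho$, and none depend on $t$.

Let $\bar m=Em$, $m'=(1-\rho)m$ and $a=Em'$. The quantity $H(\bar m_i)-EH(m_i)$ is the mutual information between $m_i$ and a sample from it. Passing to $m'$ replaces the sample by a uniform one with probability $\rho$, which cannot increase this information. If $U=F-\sum_iH(m_i)$, then by Lemma 1 the Hessian of $U(m)-U((1-\rho)m)$ has norm at most $C\rho$. Hence

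$$\operatorname{gap}(m)\ge\operatorname{gap}(m')-C\rho E|m-\bar m|^2. \tag{9}$$

Let $A=-\nabla^2F(a)$ and $\chi=\varphi(A)$, where $\varphi(\lambda)=1/\max(\lambda,(1-\beta)^2)$. Then $\|A\|\le C_\rho$ and $\|\chi\|\le C$. By Lemma 3, the lift of $A_0$ is at least $(1-\beta)^2I$, and its inverse has diagonal blocks $V_i$. Lemma 2 therefore gives

$$\operatorname{tr}\chi=n-|a|^2+o(n),\qquad\|I-A\chi\|_F^2=o(n). \tag{10}$$

Let $w^0=\sqrt t\,\chi g$, and let $w_i$ be the projection of $w_i^0$ onto the ball of radius $t^{1/4}$. Then $Ew=0$, $E|w|^2\le Ctn$, and
$$E|w-w^0|^2\le t^{-1/2}\sum_iE|w_i^0|^4\le Ct^{3/2}n.$$
By (10), the residual $v=\sqrt t\,g-Aw$ satisfies

$$E|v|^2\le C_\rho t^{3/2}n+o(n). \tag{11}$$

Put $z=m'-a-w$, so that $Ez=0$ and $|m-\bar m|^2\le8(|z|^2+|w|^2)$. For small $t$, the points $a$, $m'$ and $m'-w$ lie in $((1-\rho/2)\Delta)^n$. For $a+y$ in this set, block $i$ of $\nabla F(a+y)-\nabla F(a)+Ay$ has norm at most $C_\rho(|y_i|^2+\sum_{j\sim i}|y_j|^2)$. Integrate $\nabla F$ along the segment from $m'-w$ to $m'$ and use $|w_i|\le t^{1/4}$. This gives

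$$\operatorname{gap}(m')\ge\operatorname{gap}(m'-w)+E\langle Aw,z\rangle+\tfrac12E\langle Aw,w\rangle-C_\rho t^{1/4}E(|z|^2+|w|^2). \tag{12}$$

To bound $\mathcal E(m'-w)$, write
$$|m_i'-w_i|^2=|m_i'|^2-2\langle a_i,w_i\rangle-\langle2z_i+w_i,w_i\rangle.$$
The vectors $w$ and $(\langle a_i,w_i\rangle)_i$ are $C\sqrt t$-Lipschitz functions of $g$. By the Gaussian Poincaré inequality their covariance matrices have bounded norm, so their squared seminorms are $o(n)$ by (5). The last term has squared seminorm at most $Ct^{1/2}E(|z|^2+|w|^2)$. Lemma 5 now gives

$$\operatorname{gap}(m'-w)\ge\gamma E|z|^2-Ct^{1/2}E(|z|^2+|w|^2)-C\mathcal E(m)-o(n). \tag{13}$$

Finally, $E|m|^2=|\bar m|^2+E|m-\bar m|^2$ and
$$\sqrt t\,E\langle g,m\rangle\le\sqrt t\,E\langle g,z+w\rangle+\rho\,(qtn+E|m-\bar m|^2).$$
Combine these with (9), (12) and (13). With $\eta=C\rho+C_\rho t^{1/4}$, the left side of (8) is at most
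$$\tfrac t2|\bar m|^2+\tfrac12E\langle\sqrt t\,g+v,w\rangle+E\langle v,z\rangle-(\gamma-\eta)E|z|^2+\eta tn+C\mathcal E(m)+o(n).$$

If $\eta\le\gamma/2$, the two terms involving $z$ sum to at most $E|v|^2/(2\gamma)$, which is bounded by (11). The second term is at most $\frac t2\operatorname{tr}\chi+C_\rho t^{5/4}n+o(n)$. By (10), $|\bar m|^2+\operatorname{tr}\chi\le(1+2\rho)n+o(n)$. Thus (8) holds with $C\rho+C_\rho t^{1/4}$ in place of $\varepsilon$. □

The next lemma removes the term $\mathcal E(m)$ by conditioning on a small amount of information.

**Lemma 7.** *For every $\varepsilon>0$ there is $t\in(0,1)$ such that, for all $h$ and every distribution $\nu$ with finite relative entropy to $N(0,tI)$,*
$$E_{u\sim\nu}\Psi(h+u)-D(\nu\,\|\,N(0,tI))\le\Psi(h)+(\tfrac12+\varepsilon)tn+o(n).$$

*Proof.* Take $t$ from Lemma 6, and let $m=m(u)$ be a measurable maximizer in (2) at $h+u$. Given $u$, draw independent observations $\xi_1,\xi_2,\ldots$. Each consists of a uniform node $i$, a sample from $m_i$, and a sign with mean $|m_i|^2$. Write $\omega_l=(\xi_1,\ldots,\xi_l)$. By exchangeability,
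$$I(\xi_{l+1};\xi_{l+2}\mid\omega_l)=H(\xi_{l+1}\mid\omega_l)-H(\xi_{l+2}\mid\omega_{l+1}).$$
These entropies lie in $[\log n,\log 2qn]$. So for some $l<\lceil\varepsilon tn\rceil$, the mutual information is at most $\log(2q)/(\varepsilon tn)$. Fix this $l$ and put $\omega=\omega_l$.

This mutual information is an average over pairs of nodes. Applying Pinsker's inequality to each pair gives
$$E\|\operatorname{Cov}(m\mid\omega)\|_F^2+E\|\operatorname{Cov}(m^2\mid\omega)\|_F^2\le\frac{4n\log2q}{\varepsilon t}.$$
By (5), the value of $\mathcal E(m)$ under the conditional distribution is $o(n)$ on average. If $\nu_\omega$ is the conditional distribution of $u$, then

$$E\,D(\nu_\omega\,\|\,N(0,tI))-D(\nu\,\|\,N(0,tI))=I(u;\omega)\le\varepsilon tn\log2q. \tag{14}$$

Now work conditionally on $\omega$. The transportation inequality of Talagrand (1996) couples $u$ to a standard Gaussian $g$ so that $E|u-\sqrt t\,g|^2\le2tD(\nu_\omega\|N(0,tI))$. Since
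$$\langle u,m\rangle\le\sqrt t\,\langle g,m\rangle+\frac{|u-\sqrt t\,g|^2}{2t}+\frac t2|m|^2,$$
the difference $E\Psi(h+u)-D(\nu_\omega\|N(0,tI))$ is at most $F(Em)+\langle h,Em\rangle$ plus the left side of (8). The first of these is at most $\Psi(h)$. Apply Lemma 6, average over $\omega$, use (14), and rescale $\varepsilon$. □

*Proof of Proposition 1(b).* Let $\nu_h$ have density $\exp(\Phi(h+u)-\Phi(h)-tn/2)$ with respect to $N(0,tI)$. Its relative entropy is $E\Phi(h+u)-\Phi(h)-tn/2$. Hence Lemma 7 says that
$$(\Phi-\Psi)(h)\le E_{u\sim\nu_h}(\Phi-\Psi)(h+u)+\varepsilon tn+o(n).$$
Iterate this a fixed number $k$ of times, and let $T=kt$. The densities telescope, so the total increment has the distribution of $Y=TX+\sqrt T\,g$, where $X\sim p_h$ and $g$ is an independent standard Gaussian. Thus
$$(\Phi-\Psi)(h)\le E(\Phi-\Psi)(h+Y)+\varepsilon Tn+o(n).$$

The distribution of $X$ given $Y$ is $p_{h+Y}$. Therefore
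$$E\Phi(h+Y)=H(X\mid Y)+E\big[F(X)+\langle h+Y,X\rangle\big]\le\sum_iH(X_i\mid Y_i)+E\Psi(h+Y).$$
By Fano's inequality, $H(X_i\mid Y_i)\to0$ as $T\to\infty$, uniformly in the distribution of $X_i$. Choose $T_0$ large, then $\varepsilon$ much smaller than $1/T_0$, and then $k$ with $T_0\le T\le T_0+1$. This gives $\Phi\le\Psi+o(n)$, and part (a) gives the reverse inequality. □

## 4 Tightness of Variational Chernoff Bounds

Proposition 3 of Ravikumar and Lafferty (2004) asserts that the linear Chernoff bound is exact when the sufficient statistic is one-to-one. This fails in general. For two independent uniform signs, with statistic $x$ and event $\{x_1=x_2\}$, the bound is $1$ and the probability is $1/2$. We show that exactness does hold on the exponential scale if one allows a bounded sum of quadratic Chernoff bounds, each evaluated by the Bethe approximation.

Fix $k$, and let
$$\tau(x)=\tfrac1n\big(\langle f_1,x\rangle,\ldots,\langle f_k,x\rangle\big),\qquad|f_l|^2\le n.$$
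For any $B\subset\mathbb R^k$, let $B^r$ be its closed $r$-neighborhood, and set
$$\Phi_B=\log\sum_{x:\,\tau(x)\in B}e^{F(x)+\langle h,x\rangle},\qquad\Psi_B=\sup_{m:\,\tau(m)\in B}F(m)+\langle h,m\rangle.$$
Then $\log p_h(\tau(X)\in B)=\Phi_B-\Phi(h)$.

**Proposition 2.** *Assume the hypotheses of Proposition 1(b), and let $\sum_i|h_i|=O(n)$. For every fixed $r>0$,*
$$\Phi_B\le\Psi_{B^r}+o(n),\qquad\Phi_{B^r}\ge\Psi_B-o(n).$$
*The second inequality needs only the hypotheses of Proposition 1(a).*

*Proof.* Choose $K$ with $|F(m)+\langle h,m\rangle|\le Kn$ on $\Delta^n$, and $\Lambda$ with $\Lambda r^2>2K+\log q$. Adding $g_y(x)=-\Lambda n|\tau(x)-y|^2$ to the exponent in (1) changes $h$, and changes $Q$ by a matrix of bounded norm and rank at most $k$. So Proposition 1 applies to the modified model, uniformly in $y$.

For the upper bound, cover $B\cap\tau(\mathcal X^n)$ by a bounded number of balls of radius $\sigma$ with centers $y$ in that set. The indicator of the event is at most $\sum_ye^{g_y(x)+\Lambda\sigma^2n}$. Each center is attained by a configuration, so the maximum of $F+\langle h,\cdot\rangle+g_y$ is at least $-Kn$. It is therefore attained where $|\tau(m)-y|\le r$. Hence $\Phi_B\le\Psi_{B^r}+\Lambda\sigma^2n+o(n)$, and we let $\sigma\to0$.

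For the lower bound, take $m$ with $y=\tau(m)\in B$. The modified log partition function is at least $F(m)+\langle h,m\rangle-o(n)\ge-Kn-o(n)$. Configurations with $|\tau(x)-y|>r$ contribute at most $e^{(K+\log q-\Lambda r^2)n}$, which is negligible. The others contribute at most $e^{\Phi_{B^r}}$, since $g_y\le0$. □

Proposition 1 also relates the dual parameters to the true marginals.

**Proposition 3.** *Assume the hypotheses of Proposition 1(b). For fixed $\varepsilon>0$, let $\mathcal M_\varepsilon$ be the set of $m$ that come within $\varepsilon n$ of the maximum in (2). Then the vector of true marginals $E_{p_h}X$ is within distance $o(\sqrt n)$ of the convex hull of $\mathcal M_\varepsilon$.*

*Proof.* If $|u|=\varepsilon\sqrt n/2$, any maximizer $m$ at $h+u$ belongs to $\mathcal M_\varepsilon$. By convexity of $\Phi$,
$$\langle u,E_{p_h}X\rangle\le\Phi(h+u)-\Phi(h)\le\Psi(h+u)-\Psi(h)+o(n)\le\langle u,m\rangle+o(n).$$
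Take $u$ to point from the nearest point of the convex hull toward $E_{p_h}X$. □

## 5 Tail Probabilities on Regular Graphs

Consider the Ising model on a $d$-regular graph with $h=0$, $Q=0$ and a constant coupling $J=\pm\beta/\sqrt d$. Take $\tau(x)=\frac1n\sum_ix_i$, the statistic of the classical Chernoff bound. The Bethe prediction is given by
$$f(a)=H(a)+\tfrac d2\psi_J(a,a).$$
Let $\lambda(G)$ be the largest absolute value of an adjacency eigenvalue other than the top one.

**Proposition 4.** *Fix $\beta\in(0,1)$ with $\beta\neq\beta_*$, and let $d$ be sufficiently large.*

*(a) If $\beta<\beta_*$, then for every locally tree-like sequence with $\lambda(G)\le2\sqrt d$, and every closed interval $B\subset[-1,1]$ of positive length,*

$$\frac{\Phi_B}n\to\max_Bf,\qquad\frac1n\log p_0(\tau(X)\in B)\to\max_Bf-\max_{[-1,1]}f. \tag{15}$$

*(b) If $\beta>\beta_*$, there are such an interval $B$ and a locally tree-like sequence with $\lambda(G)\le2\sqrt{d-1}+o(1)$ for which $\liminf\Phi_B/n>\max_Bf$. The second limit in (15) also fails for some interval.*

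*Proof.* Let $m$ have average $a$, and put $z=m-a\mathbf1$ and $c=|z|^2/n$. Let $A_G$ be the adjacency matrix, and suppose that $\lambda(G)\le2\sqrt d$. We compare $F(m)$ with $F(a\mathbf1)=nf(a)$ term by term, using (3).

- The entropy is at most $nH(\sqrt{a^2+c})$, with equality if all $|m_i|$ are equal.
- The bilinear term changes by $\frac J2\langle z,A_Gz\rangle\le\beta cn$.
- The second order term equals $\frac n4\beta^2(1-a^2-c)^2+O(cn/\sqrt d)$, because the component of $m^2$ orthogonal to $\mathbf1$ has squared norm at most $4cn$.
- The remainder changes by $O(cn/\sqrt d)$, because its linear part in $z$ vanishes by regularity.

The implied constants are absolute. Adding the four estimates gives

$$\frac{F(m)}n-f(a)\le\frac12\int_{a^2}^{a^2+c}\big(2\beta-L(s)-\beta^2(1-s)\big)\,ds+O(c/\sqrt d). \tag{16}$$

If $\beta<\beta_*$, the integrand is bounded above by a negative constant. So for large $d$ we have $\Psi_B=n\max_Bf$. Part (a) follows from Proposition 2 and the continuity of $f$.

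For (b) we use the planting of Bandeira et al. (2021). The integrand in (16) is now positive near the point $s_*$ of Lemma 4. Let $a=\sqrt{s_*}$. Choose an integer $\ell$ so large that $b=a/(1-2/\ell)<1$ and the integrand is positive on $[a^2,b^2]$.

Form a base graph on $\ell$ nodes with $k$ edges between each pair and $d-(\ell-1)k$ loops at each node, a loop counting once toward the degree. Its nontrivial eigenvalues all equal $d-\ell k$. For large $d$ we can choose $k$ so that
$$2\sqrt{d-1}-\ell\le\operatorname{sign}(J)(d-\ell k)\le2\sqrt{d-1}.$$
Take a random lift, replacing each node by a fiber and each edge or loop by a uniform perfect matching. It has a bounded expected number of cycles of each length. Since the base graph is Ramanujan, the lift satisfies $\lambda(G)\le2\sqrt{d-1}+o(1)$ with high probability (Bordenave & Collins, 2019; see Proposition 1.4 of Kunisky & Yu, 2024).

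Let $m_i=-b$ on one fiber and $m_i=b$ on the others. Then $m$ has average $a$, all $|m_i|$ are equal, and $z$ is an eigenvector with eigenvalue $d-\ell k$. So (16) is an equality up to $O(\ell/\sqrt d)$, and $F(m)/n-f(a)$ is a positive constant for large $d$. The lower bound of Proposition 2 proves the first claim, with $B$ a short interval around $a$.

For the last claim, consider $B'=[1-r,1]$. Both $\Phi_{B'}/n$ and $\max_{B'}f$ tend to $dJ/2$ as $r\to0$, uniformly in the graph. If the second limit in (15) held for all intervals, it would therefore force $\Phi(0)/n\to\max f$. The first limit would follow, a contradiction. □

Part (a) gives a polynomial time certificate. By a diagonal argument, for each $\varepsilon>0$ there are $\ell_0$ and $\eta>0$ such that $|\Phi_B-n\max_Bf|\le\varepsilon n$ on every large $d$-regular graph with $\lambda(G)\le2\sqrt d$ and at most $\eta n$ cycles of length at most $\ell_0$. Both conditions can be checked in polynomial time. They hold with high probability for a random regular graph (Friedman, 2008).

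Part (b) gives a conditional converse. Kunisky and Yu (2024, Conjecture 1.6) conjecture that no polynomial time test distinguishes a random regular graph from a random lift of a Ramanujan graph in which a small constant fraction of the edges has been altered. On a random regular graph, the standard first moment calculation gives $\Phi_B\le n\max_Bf+o(n)$ with high probability. Altering $\eta n$ edges changes $\Phi_B$ by $O(\eta n)$. So an upper bound on $\Phi_B$ that is always valid, and typically tight, would provide such a test. Under the conjecture, $\beta_*$ is thus also the threshold for polynomial time certification of these bounds, as $d\to\infty$ within the range $\beta<1$.

## 6 Conclusion

We have shown that the Bethe approximation determines the log partition function to leading order on every locally tree-like graph, under a bound on the sum of squared couplings at each node. Because the result is uniform in the node potentials and allows low rank quadratic terms, it gives exact exponential rates for events and constrains the true marginals. For Ising models on expanders of large degree, the resulting tail estimates hold up to $\beta_*$ and fail between $\beta_*$ and the Kesten–Stigum threshold.

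Several questions remain. We have not made the rate in the $o(n)$ terms explicit, and on a general graph the maximum in (2) may be hard to compute. In Proposition 4(b) it is the constant vector that ceases to maximize the Bethe function, so the example does not contradict the variational formula itself. We do not know whether $\Phi\le\Psi+o(n)$ holds for every locally tree-like Ising model when $\beta_*\le\beta<1$.
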